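# High-probability αBB lower bounds from sampled eigenvalues of stationary Gaussian functions in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** The αBB method needs an eigenvalue bound that holds throughout a box. In practice this bound is often estimated from a few sampled Hessian matrices, so that the underestimator may be non-convex and its local minimum need not be a lower bound. We give a guarantee for this practice when the objective is a $C^2$ Gaussian random function with stationary covariance. If, for a fixed α, the Hessian of the underestimator is positive definite with probability at least $1-p$ at each single point, then with probability at least $1-4p$ the underestimator has exactly one local minimizer, whose value is a valid bound. The estimate does not depend on the dimension, the covariance or the size of the box, and it is optimal up to a factor of order $\ln(1/p)$. For objectives with affine mean we derive explicit sampling rules, which need no knowledge of the covariance and extend to a complete branch-and-bound run. In an example, the maximum separation distance is smaller than that of every convex αBB underestimator by an unbounded factor. Finally, we exhibit a Gaussian objective on which the μ-subenergy transformation needs exponentially many non-adaptive samples to rule out false fathoming, while classical αBB needs one.

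**Keywords** αBB · Eigenvalue sampling · Gaussian random field · Local minima · Subenergy

## 1 Introduction

We consider the global minimization of a $C^2$ function over a box $X_0\subset\mathbb R^N$:

$$P:\ \min_{x\in X_0} f(x). \tag{1}$$

A branch-and-bound algorithm for $P$ needs a lower bound on $f$ over each node $X=[x^L,x^U]$. The αBB method [1,4] obtains one by applying a local solver to

$$L(x)=f(x)+\sum_{i=1}^N\alpha_i(x_i^L-x_i)(x_i^U-x_i),\qquad \alpha_i\ge0. \tag{2}$$

The inequality $L\le f$ holds on $X$ for every such $\alpha$. The vector $\alpha$ is normally taken large enough to make $L$ convex, so that the local solver finds the global minimum of $L$. This requires control of the Hessian at the worst point of $X$, which may be unavailable. It also limits how tight the underestimator can be.

A common alternative is to estimate $\alpha$ from sampled Hessians [13,23]. Kazazakis and Adjiman [17] used sampling to compare classical αBB with αBB applied to a monotone transformation of $f$, the μ-subenergy function, which they designed to overcome the limit on tightness. In their tests, which had up to six variables, classical αBB with sampled eigenvalues never fathomed a node containing the solution. The transformed version sometimes did, and the sample sizes required showed little dependence on the dimension. They asked for ways of obtaining rigorous values of $\alpha$ without interval analysis.

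Finitely many samples cannot detect an arbitrarily narrow well, so a guarantee needs an assumption on $f$. One possibility is a known derivative bound; the cost of certification under a Lipschitz bound is studied in [7,24]. We instead assume that $f$ is a Gaussian random function with stationary covariance, the usual model in Bayesian optimization. Standard guarantees in that model [11,21] take the covariance as known and control the function or its derivatives uniformly over the domain.

Our main result (Theorem 2 and Corollary 1) shows that uniform control of the Hessian is unnecessary. For a Gaussian objective with stationary covariance and a fixed $\alpha$,

$$\mathbb P\big(L\text{ has more than one local minimizer in }X\big)\ \le\ 4\,\sup_{x\in X}\mathbb P\big(\nabla^2L(x)\not\succ0\big). \tag{3}$$

The supremum stands outside the probability. It is therefore enough for $\alpha$ to match a *quantile* of the smallest eigenvalue at one point, which sampling can estimate.

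The closest mathematical precedents concern the topological trivialization of random landscapes. Fyodorov [14] found the curvature at which a quadratic term removes the exponential abundance of critical points of an isotropic Gaussian function as $N\to\infty$. Later work treats anisotropic wells and the elastic manifold [9], and spherical spin glasses [8,16]. These results locate exact asymptotic thresholds for particular ensembles by random matrix theory. Inequality (3) does not locate those thresholds. It holds for every stationary covariance, in every finite dimension and in the presence of bound constraints, and we know of no earlier inequality of this generality.

Section 2 fixes the model and Sect. 3 proves (3). Section 4 treats values of $\alpha$ computed from $f$ itself, for one node or for a whole tree. Section 5 gives an example in which the limit on convex αBB underestimators is overcome. Section 6 examines the μ-subenergy transformation, and Sect. 7 concludes.

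## 2 Dependence of αBB lower bounds on convexity

### 2.1 Preliminaries

We write $f^m=\min_X f$, and $f^*$ for the best known upper bound. Vector norms are Euclidean and matrix norms are spectral. The tail of the standard normal distribution is $\Psi(t)=\mathbb P(g\ge t)$. Since $\Psi(t)e^{t^2/2}$ is decreasing,

$$\Psi(t)\le\Psi(a)\,e^{-(t^2-a^2)/2}\qquad(t\ge a\ge0). \tag{4}$$

**Definition 1** A *Gaussian objective* is a function $f=m+G$. The mean $m$ is a deterministic $C^2$ function. The function $G$ is a centred Gaussian random field on $\mathbb R^N$ with $C^2$ sample paths, whose covariance $\mathbb E\,G(x)G(y)$ depends only on $x-y$.

No isotropy, decay of correlations or non-degeneracy is assumed.

**Definition 2** A function is *unimodal* on $X$ if it has exactly one local minimizer relative to $X$.

If $L$ is unimodal, with local minimizer $y$, then $L(y)=\min_XL\le f^m$. Any solver that returns a local minimizer then returns a valid lower bound.

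Stationarity will be used through the following lemma.

**Lemma 1** *The law of $(\nabla G(x),\nabla^2G(x))$ does not depend on $x$, and its two components are independent. Moreover, there are vectors $v_1,\dots,v_q\in\mathbb R^N$ such that $\nabla^2G(x)$ has the law of $\sum_k g_kv_kv_k^T$, where the $g_k$ are independent standard normal variables.*

*Proof* The covariance equals $\int\cos(\omega\cdot(x-y))\,d\varrho(\omega)$ for a finite measure $\varrho$ with finite fourth moment. Differentiation gives the standard identities [2, Sect. 5.5]

$$\mathbb E\,\partial_iG\,\partial_{jk}G=0,\qquad \mathbb E\,\partial_{ij}G\,\partial_{kl}G=\int\omega_i\omega_j\omega_k\omega_l\,d\varrho .$$

The first identity gives independence. The tensor $\int\omega^{\otimes4}d\varrho$ is a non-negative multiple of a point in the convex hull of the compact set $\{u^{\otimes4}:|u|=1\}$. It is therefore a finite sum $\sum_kv_k^{\otimes4}$, which is the covariance tensor of $\sum_kg_kv_kv_k^T$. □

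### 2.2 Motivation

A one-variable example shows what can be hoped for. Let $\xi,\xi'$ be independent standard normal variables and let $t\ge1$. Take

$$f(x)=\xi\cos x+\xi'\sin x,\qquad X=[-1/t,1/t],\qquad\alpha=t/2 .$$

At each point, $L''\le0$ with probability $p=\Psi(t)$. Suppose that $\xi\ge t+2/t$ and $0<|\xi'|\le t^{-2}$. Using $\sin h\ge h-h^3/6$, we get $\xi\sin(1/t)\ge1+\frac32t^{-2}$. Hence $L'(-1/t)>0>L'(1/t)$, and both end points are local minimizers of $L$.

At these points $L=f$ and the two values differ, so one of them is not a lower bound. As $t\to\infty$, this event has probability of order $p/\ln(1/p)$. No general estimate of the probability of an invalid bound can therefore improve on (3) by more than a logarithmic factor.

## 3 Local minima of Gaussian objectives

### 3.1 A determinant inequality

For a symmetric matrix $M$, let $\det_+M=\det M$ if $M\succeq0$, and $\det_+M=0$ otherwise. This function is non-decreasing in the semidefinite order.

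**Theorem 1** *Let $A$ be a positive definite $d\times d$ matrix, let $b_1,\dots,b_q\in\mathbb R^d$, and let $M=A+\sum_kg_kb_kb_k^T$, with independent standard normal $g_k$. If $\mathbb P(M\not\succ0)\le p<1/2$, then*

$$\mathbb E\det{}_+M\le\frac{\det A}{1-2p}. \tag{5}$$

The proof uses two known facts. First, a determinant is affine under a rank-one update, a property exploited for random matrices in [20]. Second, Harris's inequality [12,15] states that $\mathbb E(UV)\ge\mathbb EU\,\mathbb EV$ whenever $U$ and $V$ are square-integrable, coordinatewise non-decreasing functions of finitely many independent real random variables.

*Proof* Let $W_1,\dots,W_q$ be independent standard Brownian motions, and put

$$M_t=A+\sum_kW_k(t)\,b_kb_k^T,\qquad\tau=\inf\{t:M_t\not\succ0\}.$$

Then $M_1$ has the law of $M$.

The polynomial $\det M_t$ has degree at most one in each $W_k(t)$. It is thus a linear combination of products of distinct independent Brownian motions, and so it is a martingale. On $\{\tau\le1\}$ the matrix $M_\tau$ is singular. Optional stopping at $\min(\tau,1)$ gives

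$$\det A=\mathbb E\big[\det{}_+M_1\cdot\mathbf 1_{\{\tau>1\}}\big]. \tag{6}$$

For $\epsilon>0$, let $E_{j,\epsilon}$ be the event that $M_t\succeq\epsilon I$ at all times $t\in[0,1]$ that are multiples of $2^{-j}$. Because $b_kb_k^T\succeq0$, both $\det_+M_1$ and the indicator of $E_{j,\epsilon}$ are non-decreasing functions of the Brownian increments on this grid. Harris's inequality yields

$$\mathbb E\big[\det{}_+M_1\cdot\mathbf 1_{E_{j,\epsilon}}\big]\ge\mathbb E\det{}_+M_1\cdot\mathbb P(E_{j,\epsilon}).$$

Let $j\to\infty$ and then $\epsilon\downarrow0$. By continuity of the paths, the events converge to $\{\tau>1\}$. Together with (6), this gives

$$\det A\ge\mathbb E\det{}_+M\cdot\mathbb P(\tau>1). \tag{7}$$

Finally, reflect all the Brownian motions after time $\tau$. The resulting matrix $M_1'$ has the law of $M_1$. On $\{\tau\le1\}$ we have $M_1+M_1'=2M_\tau\not\succ0$, so at least one of $M_1,M_1'$ is not positive definite. Hence $\mathbb P(\tau\le1)\le2p$, and (7) gives (5). □

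### 3.2 The number of local minimizers

We state the next theorem for polytopes, so that linear constraints are covered. The counting argument is of Kac–Rice type [2,6]. The use of Fatou's lemma to exclude degenerate solutions is in the spirit of [5].

**Theorem 2** *Let $L=\ell+G$ be a Gaussian objective and let $X\subset\mathbb R^N$ be a compact convex polytope. Suppose that*

$$p=\sup_{x\in X}\mathbb P\big(\nabla^2L(x)\not\succ0\big)<\tfrac12 .$$

*Then the number $n(L)$ of local minimizers of $L$ on $X$ satisfies*

$$\mathbb E\,n(L)\le\frac1{1-2p}. \tag{8}$$

*Proof* If $u^T\nabla^2\ell(x)u\le0$ for some $x\in X$ and $u\ne0$, then $u^T\nabla^2L(x)u\le0$ with probability at least $1/2$. This is excluded, so by compactness $\nabla^2\ell\succeq cI$ on $X$ for some $c\in(0,1]$.

(1) *A normalization identity.* For a non-empty face $F$ of $X$, including $X$ itself, let $E_F$ be the linear space parallel to $F$. Let $C_F$ be the outward normal cone along the relative interior of $F$. It is a full-dimensional convex cone in $E_F^\perp$. Define

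$$\Omega=\bigsqcup_F\ (\operatorname{relint}F)\times C_F,$$

with $N$-dimensional Lebesgue measure on each piece. For a $C^2$ function $h$, put

$$T_h(y,z)=\nabla h(y)+z,\qquad(y,z)\in\Omega .$$

A point $y$ satisfies the first-order conditions for minimizing $h(x)-u\cdot x$ on $X$ exactly when $T_h(y,z)=u$ for some $z$, which is then unique.

The derivative of $T_h$ is block triangular with respect to $E_F\oplus E_F^\perp$. Its determinant is $\det\nabla_F^2h(y)$, where $\nabla^2_F$ is the Hessian restricted to $E_F$. At a vertex, both $\det$ and $\det_+$ of this empty matrix are taken to be 1.

Since $\ell$ is strictly convex on $X$, the map $T_\ell$ is a bijection from $\Omega$ onto $\mathbb R^N$. Let $\chi_\epsilon$ be the uniform probability density on the ball of radius $\epsilon$ about the origin. By Lemma 1, $T_L(y,z)$ has the law of $T_\ell(y,z)+\nabla G(0)$. Tonelli's theorem and the change of variables $u=T_\ell(y,z)$ give

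$$\int_\Omega\mathbb E\,\chi_\epsilon(T_L)\,\det\nabla_F^2\ell=\mathbb E\int_{\mathbb R^N}\chi_\epsilon\big(u+\nabla G(0)\big)\,du=1. \tag{9}$$

Below, $\epsilon$ tends to zero along a fixed sequence.

(2) *Almost surely, $T_L$ has finitely many zeros.* By (9), $\mathbb E\int_\Omega\chi_\epsilon(T_L)\le c^{-N}$. Fatou's lemma gives

$$\liminf_{\epsilon\to0}\int_\Omega\chi_\epsilon(T_L)<\infty\quad\text{almost surely.} \tag{10}$$

Fix a realization and put $\kappa=1+\max_X\|\nabla^2L\|$. Let $(y,z)$ be a zero of $T_L$ in the piece belonging to $F$. For small $\epsilon$, the set

$$\{(y+e,z+e'):\ e\in E_F,\ e'\in C_F,\ |e|<\epsilon/\kappa,\ |e'|<\epsilon/\kappa\}$$

lies in the same piece and is mapped by $T_L$ into the ball of radius $\epsilon$. Its measure is $c_F(\epsilon/\kappa)^N$, where $c_F>0$ depends only on $F$. For any finite collection of zeros, these sets are eventually disjoint. There are finitely many faces, so infinitely many zeros would contradict (10).

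(3) *Counting minimizers.* By step (2), $L$ almost surely has finitely many local minimizers. All of them are strict, because a non-strict local minimizer is a limit of other local minimizers. Strict local minimizers persist under uniformly small perturbations. Hence $L(x)-u\cdot x$ has at least $n(L)$ local minimizers whenever $|u|$ is small enough.

Each of these gives a solution of $T_L(y,z)=u$ with $\nabla^2_FL(y)\succeq0$. We integrate the number of such solutions against $\chi_\epsilon(u)$ and apply the area formula, obtaining

$$n(L)\le\liminf_{\epsilon\to0}\int_\Omega\chi_\epsilon(T_L)\,\det{}_+\nabla_F^2L .$$

By Fatou's lemma and the independence of the gradient and Hessian at a point,

$$\mathbb E\,n(L)\le\liminf_{\epsilon\to0}\int_\Omega\mathbb E\,\chi_\epsilon(T_L)\cdot\mathbb E\det{}_+\nabla_F^2L. \tag{11}$$

By Lemma 1, $\nabla^2_FL(y)$ has the law required in Theorem 1, with $A=\nabla_F^2\ell(y)$ and with $b_k$ the orthogonal projection of $v_k$ onto $E_F$. It fails to be positive definite with probability at most $p$. Thus

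$$\mathbb E\det{}_+\nabla_F^2L\le\frac{\det\nabla_F^2\ell}{1-2p}.$$

Substituting into (11) and using (9) proves (8). □

**Corollary 1** *Let $f$ be a Gaussian objective, let $X$ be a box, and let $\alpha\in\mathbb R^N_+$ be fixed. Put*

$$p=\sup_{x\in X}\mathbb P\big(\nabla^2f(x)+2\operatorname{diag}(\alpha)\not\succ0\big).$$

*The underestimator (2) fails to be unimodal with probability at most $4p$. If $p<1/2$, this probability is also at most $2p/(1-2p)$.*

*Proof* The function $L$ is a Gaussian objective, and $n(L)\ge1$. For $p<1/2$,

$$\mathbb P(n(L)\ge2)\le\mathbb E\,n(L)-1\le\frac{2p}{1-2p}.$$

This is at most $4p$ when $p\le1/4$. For $p>1/4$ the bound $4p$ is trivial. □

**Remark 1** The quadratic form of the perturbation in (2) played no role. The same conclusion holds for any underestimator obtained by adding a fixed non-positive $C^2$ function to $f$, with $p$ defined from the Hessian of that underestimator.

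## 4 Properties for α calculated from the objective

Corollary 1 does not apply directly to a sampled $\alpha$, which depends on $f$. We remove this difficulty by rounding $\alpha$ upwards to a fixed geometric sequence.

Throughout this section, $f$ is a Gaussian objective with **affine mean**, and all components of $\alpha$ are equal. We exclude the trivial case in which $\nabla^2f$ vanishes almost surely.

### 4.1 Arbitrary estimates

Let $\Lambda(x)=-\lambda_{\min}(\nabla^2f(x))$. By Lemma 1, it has the law of

$$h(g)=\max_{|u|=1}\Big(-\sum_kg_k(v_k\cdot u)^2\Big). \tag{12}$$

The function $h$ is convex and positively homogeneous, and $\mathbb P(h>0)\ge1/2$. Polar coordinates show that $t\mapsto\mathbb P(\Lambda\ge t)$ is continuous and strictly decreasing on $(0,\infty)$. For each $a\ge1$ there is therefore a unique $\alpha_a>0$ with

$$\mathbb P(\Lambda\ge2\alpha_a)=\Psi(a).$$

Let $\gamma$ be the standard Gaussian measure. The Gaussian isoperimetric inequality [10] states that if $\gamma(C)\ge1-\Psi(a)$, then the $t$-neighbourhood of $C$ has measure at least $1-\Psi(a+t)$. The next lemma is a form of the Landau–Shepp inequality [18].

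**Lemma 2** *For $s\ge1$, we have $\mathbb P(\Lambda\ge2s\alpha_a)\le\Psi(a)\,e^{-(s^2-1)a^2/2}$.*

*Proof* The open convex set $C=\{h<2\alpha_a\}$ has measure $1-\Psi(a)$. It contains the open ball of radius $a$ about the origin, since otherwise it would lie in a half-space of smaller measure. Hence $sC=C+(s-1)C$ contains the $(s-1)a$-neighbourhood of $C$, and $\gamma(sC)\ge1-\Psi(sa)$. Now apply (4). □

Fix $\eta\in(0,1]$ and $a\ge1$. Let $\mathcal X$ be a countable family of boxes with weights $w_X>0$, where $\sum_Xw_X\le1$. The family and the weights are chosen before $f$ is observed.

Given an estimate $\hat\alpha>0$, let $\bar\alpha$ be the smallest integer power of $1+\eta$ that is at least $\hat\alpha$. If $\hat\alpha=0$, let $\bar\alpha=0$. On the box $X$ we use

$$\alpha(X)=s_X\,\bar\alpha,\qquad s_X=\sqrt{1+\frac{2\ln(1/w_X)}{a^2}}. \tag{13}$$

For a single node we take $w_X=1$, so that (13) only rounds the estimate upwards. Let $P_{\rm fail}$ be the probability that at least one of the resulting underestimators is not unimodal on its box.

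**Theorem 3** *For every non-negative random variable $\hat\alpha$, however it depends on $f$,*

$$P_{\rm fail}\le\mathbb P(\hat\alpha<\alpha_a)+\frac6\eta\,\Psi(a). \tag{14}$$

*Proof* Let $\beta_0<\beta_1<\cdots$ be the powers of $1+\eta$ that are at least $\alpha_a$, so that $\beta_j\ge(1+\eta)^j\alpha_a$. If $\hat\alpha\ge\alpha_a$, then $\bar\alpha$ is one of these numbers.

Consider the deterministic value $s_X\beta_j$ on the box $X$. We have

$$s_X^2(1+\eta)^{2j}-1\ge(s_X^2-1)+2j\eta .$$

By Lemma 2, the corresponding probability $p$ in Corollary 1 is at most $\Psi(a)w_Xe^{-j\eta}$. Since $\Psi(a)<1/6$, this underestimator fails to be unimodal with probability at most $3\Psi(a)w_Xe^{-j\eta}$. Sum over $X$ and $j$, using $\sum_je^{-j\eta}\le2/\eta$. □

### 4.2 Sampling rules

Let $M\ge0$ be a median of $\Lambda$, and put

$$\sigma^2=\max_{|u|=1}\operatorname{Var}\big(u^T\nabla^2f(x)u\big),\qquad\nu=M^2/\sigma^2 .$$

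The number $\nu$ measures how strongly the smallest eigenvalue is concentrated.

**Theorem 4** *Let $x_1,\dots,x_K$ be fixed points and let $\delta\in(0,1)$.*

1. *(One sample, any covariance.) Take $\eta=1$, $a=\sqrt{2\ln(6/\delta)}$ and $\hat\alpha=(2a/\delta)\,\|\nabla^2f(x_1)\|$. Then $P_{\rm fail}\le\delta$.*

2. *(Independent samples.) Suppose that the Hessians at $x_1,\dots,x_K$ are independent and that $K\ge\frac{12}{\eta\delta}\ln\frac2\delta$. Choose $a$ by $\Psi(a)=\eta\delta/12$, and take $\hat\alpha=\frac12\max\{0,\Lambda(x_1),\dots,\Lambda(x_K)\}$. Then $P_{\rm fail}\le\delta$.*

3. *(One sample, concentrated eigenvalue.) Suppose that $1\le a\le\eta\sqrt\nu/3$, and take $\hat\alpha=\frac{1+\eta}2\max\{0,\Lambda(x_1)\}$. Then $P_{\rm fail}\le7\Psi(a)/\eta$.*

*Proof* In parts 1 and 2, the last term of (14) is at most $\delta/2$. In each part it remains to estimate $\mathbb P(\hat\alpha<\alpha_a)$.

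(1) We use the following theorem of Latała and Oleszkiewicz [19]. If $C$ is closed, convex and symmetric with $\gamma(C)=1-2\Psi(b)$, then $\gamma(sC)\le1-2\Psi(sb)$ for $0\le s\le1$.

Take $C=\{g:\|\sum_kg_kv_kv_k^T\|\le2\alpha_a\}$. Its complement contains $\{h>2\alpha_a\}$, so $2\Psi(b)\ge\Psi(a)$. By (4), $b^2\le a^2+2\ln2\le4a^2$. With $s=\delta/(4a)$,

$$\mathbb P(\hat\alpha<\alpha_a)\le\gamma(sC)\le sb\le\delta/2 .$$

(2) By independence, $\mathbb P(\hat\alpha<\alpha_a)=(1-\Psi(a))^K\le\delta/2$.

(3) The function (12) is $\sigma$-Lipschitz. By the isoperimetric inequality, each of the events $\{\Lambda>M+a\sigma\}$ and $\{\Lambda<M-a\sigma\}$ has probability at most $\Psi(a)$. Since $a\sigma\le\eta M/3$, the first estimate gives $2\alpha_a\le(1+\eta/3)M$. Outside the second event,

$$2\hat\alpha\ge(1+\eta)(1-\eta/3)M\ge(1+\eta/3)M .$$

Thus $\mathbb P(\hat\alpha<\alpha_a)\le\Psi(a)$, and (14) completes the proof. □

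Apart from the rounding, part 2 on a single node is the usual sampling heuristic. Its independence hypothesis holds, for example, when the covariance has bounded range and the sample points are farther apart than that range. Parts 1 and 3 need no such hypothesis.

**Remark 2** For an isotropic covariance, the tensor in Lemma 1 equals $J(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$ for some $J>0$. The Hessian then has the law of $\sqrt J\,(W+\zeta I)$. Here $W$ is a Gaussian orthogonal ensemble matrix with off-diagonal variance 1, and $\zeta$ is an independent standard normal variable. Thus $\sigma^2=3J$ and $M\sim2\sqrt{JN}$ [3]. Consequently $\nu$ depends only on $N$, and $\nu\sim4N/3$.

For fixed $\eta$ and $a=\eta\sqrt\nu/3$, part 3 gives a failure probability that is exponentially small in $N$, from one sampled Hessian.

### 4.3 A complete branch-and-bound run

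Consider the following algorithm with tolerance $\epsilon>0$. At a node $X$ it finds any local minimizer $y$ of $L$, with $\alpha$ given by (13), and replaces $f^*$ by $\min(f^*,f(y))$. It fathoms the node if $L(y)\ge f^*-\epsilon$. Otherwise it bisects a longest edge, breaking ties by index.

There are $2^D$ possible nodes at depth $D$, and we give each of them the weight $2^{-2D-1}$. Then (13) becomes

$$\alpha(X)=\bar\alpha\sqrt{1+(4D+2)\ln2/a^2}. \tag{15}$$

**Corollary 2** *The algorithm terminates. With probability at least $1-P_{\rm fail}$, every lower bound it computes is valid and its final value satisfies $f^*\le\min_{X_0}f+\epsilon$. In particular, with part 1 of Theorem 4, one sampled Hessian gives this conclusion with probability at least $1-\delta$ for every Gaussian objective with affine mean.*

*Proof* At each node, $L(y)\ge f^*-\alpha(X)\operatorname{diam}(X)^2/4$. The diameter decreases geometrically with $D$, while (15) grows like $\sqrt D$. All nodes of sufficiently large depth are therefore fathomed.

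If every underestimator is unimodal, every bound is valid. A leaf containing a global minimizer then gives $\min_{X_0}f\ge L(y)\ge f^*-\epsilon$. □

## 5 Illustrative example

Consider a random pair potential in $N$ angles,

$$f(x)=\sum_{i<j}f_{ij}(x),\qquad f_{ij}(x)=\xi_{ij}\cos(x_i-x_j)+\xi'_{ij}\sin(x_i-x_j),$$

on $X=[-\pi,\pi]^N$, with independent standard normal coefficients. This is a Gaussian objective with mean zero, and

$$\nabla^2f(x)=-\sum_{i<j}f_{ij}(x)B_{ij},\qquad B_{ij}=(e_i-e_j)(e_i-e_j)^T .$$

The maximum separation distance of (2) is $d_{\max}=\pi^2\sum_i\alpha_i$.

We first ask what convexity requires. Let $R_{ij}=R_{ji}=(\xi_{ij}^2+\xi_{ij}'^2)^{1/2}$. For a fixed $i$, set $x_i=0$ and choose each other coordinate to maximize its interaction with $x_i$. At this point $\partial_{ii}f=-\sum_{j\ne i}R_{ij}$. Every convex αBB underestimator therefore has $2\alpha_i\ge\sum_{j\ne i}R_{ij}$ for all $i$. By the law of large numbers,

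$$d_{\max}\ge\pi^2\sum_{i<j}R_{ij}=\big(\sqrt{\pi/8}+o(1)\big)\,\pi^2N^2\quad\text{in probability.} \tag{16}$$

At a fixed point, however, the $f_{ij}(x)$ are independent standard normal variables. For symmetric $N\times N$ matrices $B_k$, the Gaussian series inequality [22] states that

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_k g_kB_k\Big)\ge t\Big)\le N\exp\Big(-\frac{t^2}{2\|\sum_kB_k^2\|}\Big).$$

Here $\|\sum B_{ij}^2\|=2N$. Taking every $\alpha_i=\sqrt{3N\ln N}$ gives $p\le N^{-2}$. By Corollary 1, the resulting bound is valid with probability at least $1-4N^{-2}$, and

$$d_{\max}=\pi^2N\sqrt{3N\ln N}. \tag{17}$$

With probability tending to one, this underestimator is both non-convex and unimodal. Its maximum separation distance is smaller than the limit (16) by a factor of order $\sqrt{N/\ln N}$.

## 6 Sampling the μ-subenergy function

For $\mu>0$, the μ-subenergy function of [17] is

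$$S(x)=s(f(x)),\qquad s(t)=-\ln\big(1+e^{-\mu(t-f^*)}\big).$$

Let $L_S$ be its αBB underestimator. A node is fathomed when the computed minimum of $L_S$ exceeds $s(f^*)=-\ln2$. The function $S$ is not Gaussian, and the guarantees of Sect. 4 do not carry over to it. To show this, consider

$$f(x)=\sum_{i=1}^N(\xi_i\cos x_i+\xi_i'\sin x_i),\qquad X=[-\pi/2,\pi/2]^N, \tag{18}$$

with independent standard normal coefficients.

**Theorem 5** *Fix $\mu>0$. Let $x_1,\dots,x_K\in X$ be sample points chosen independently of the objective (18), with $K\le e^{N/64}$. With probability tending to one as $N\to\infty$, the following holds. For every $f^*\in(f^m,f^m+N/20]$ and every vector $\alpha$ with*

$$0\le\alpha_i\le e^{\mu N/8}\max_k\|\nabla^2S(x_k)\|,$$

*the function $L_S$ has a local minimizer $y$ with $L_S(y)>-\ln2$.*

A solver that returns $y$ fathoms the node, although the node contains points better than $f^*$.

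*Proof* Let $I=\{i:\xi_i\ge1,\ \xi_i'\ge1\}$. Let $F$ be the face of $X$ on which all coordinates in $I$ equal $\pi/2$, and put $f^F=\min_Ff$. For $i\in I$, the $i$th term of (18) has minimum $-\xi_i'$ and takes the value $\xi_i'$ on $F$. Hence

$$f^F-f^m=2\sum_{i\in I}\xi_i',\qquad f^m\le-\sum_i|\xi_i'| .$$

The two right-hand sides have expectations $(0.076\ldots)N$ and $-(0.797\ldots)N$. Each $f(x_k)$ is centred normal with variance $N$, so it is below $-N/4$ with probability at most $e^{-N/32}$. With probability tending to one, therefore,

$$f^F-f^m\ge\frac N{20}+1,\qquad f^F\le-\frac N2,\qquad\min_kf(x_k)\ge-\frac N4,\qquad\sum_i(\xi_i^2+\xi_i'^2)\le3N. \tag{19}$$

Assume (19), and put $\rho=e^{-\mu(f^F-f^*)}\le e^{-\mu}$. We have

$$\nabla^2S=s'\nabla^2f+s''\nabla f\nabla f^T,\qquad 0<s'(t)\le\mu e^{-\mu(t-f^*)},\qquad|s''(t)|\le\mu^2e^{-\mu(t-f^*)} .$$

Both $\|\nabla^2f\|$ and $|\nabla f|^2$ are at most $3N$, and $f(x_k)\ge f^F+N/4$. It follows that

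$$\alpha_i\le\theta\rho,\qquad\theta=3N(\mu+\mu^2)e^{-\mu N/8}.$$

Thus $0\le S-L_S\le\pi^2N\theta\rho/4$ on $X$, where $N\theta\to0$.

Let $y$ minimize $L_S$ on $F$. Since $\min_FS=-\ln(1+\rho)\le-\rho\ln2$, for large $N$ we obtain

$$S(y)\le-\rho/2,\qquad L_S(y)\ge-\ln(1+e^{-\mu})-\pi^2N\theta/4>-\ln2 .$$

It remains to show that $y$ is a local minimizer on $X$. We have $s'(f(y))=\mu(1-e^{S(y)})\ge\mu\rho/4$. For $i\in I$ and large $N$,

$$\partial_iL_S(y)=-s'(f(y))\,\xi_i+\pi\alpha_i\le\rho\,(-\mu/4+\pi\theta)<0 .$$

Starting from any point of $X$ near $y$, raising the coordinates in $I$ to $\pi/2$ does not increase $L_S$. The point reached lies in $F$, where $L_S\ge L_S(y)$. □

For the same objective, $\Lambda(x)$ is the maximum of $N$ independent standard normal variables and $\sigma=1$, so $\nu\sim2\ln N$. By part 3 of Theorem 4, classical αBB with one sample is unimodal with probability tending to one.

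## 7 Conclusions

For Gaussian objectives with stationary covariance, an αBB underestimator need not be convex to give a valid bound with high probability. It suffices that its Hessian is likely to be positive definite at each point separately, and the probabilities of the two kinds of failure are related by an absolute constant. When the mean is affine, this gives sampling rules with explicit error probabilities, for single nodes and for whole trees. The result also permits bounds beyond the limit that convexity imposes on αBB. Theorem 5 shows that the μ-subenergy transformation can destroy this reliability, which is consistent with the difference in robustness reported in [17].

These guarantees are probabilistic, rest on the Gaussian model, and assume that the solver returns a local minimizer. They do not provide a deterministic eigenvalue bound for a given function. Extending Theorem 2 to non-convex constraints with sampled eigenvalues remains open.
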